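\documentclass[11pt, peerreview]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathsf E}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\cut}{\operatorname{cut}}

\begin{document}

\title{Average-Case \#P-Hardness of the Network Reliability Problem on a Dense Random Graph Ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The network failure probability of an undirected graph is the probability that independent edge failures disconnect it. Its evaluation is \#P-hard in the worst case. We prove that it remains \#P-hard on average over the dense Erd\H{o}s-R\'enyi ensemble. Fix a rational edge failure probability in $(0,1)$, let $\gamma=10^{-7}$, and consider uniformly random graphs with $k$ vertices and a given edge density between $k^{-\gamma}$ and $1-k^{-\gamma}$. Suppose that, for all large $k$, a randomized polynomial-time algorithm evaluates the network failure probability to within $2^{-k^{3/2}}$ on a $k^{-\gamma}$ fraction of these graphs. Then ${\rm P}^{\#{\rm P}}={\rm BPP}$. We also prove average-case \#P-hardness, on dense random graphs, for exact evaluation of the cut-set weight distribution and of the Tutte polynomial at every rational point with $y>1$ and $(x-1)(y-1)\ne1$. The proof locates the partition function of a small Ising model among the digits of the failure probability. A Reed-Muller code then protects a worst-case computation inside this model from its random edges.
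\end{abstract}

\section{Introduction}
\subsection{Background}
Let each edge of an undirected graph $G$ fail independently with probability $\epsilon$. The {\em network failure probability} $P_f(G,\epsilon)$ is the probability that the surviving edges do not connect all the vertices. Network reliability problems were shown to be \#P-hard by Valiant \cite{Valiant} and by Provan and Ball \cite{PB}. The classification of the Tutte polynomial by Jaeger, Vertigan and Welsh \cite{JVW} gives hardness for each fixed rational $\epsilon\in(0,1)$. Randomized approximation schemes are known for $P_f$ \cite{Karger} and for $1-P_f$ \cite{GJ}, but in polynomial time they guarantee only logarithmically many significant digits.

These hardness proofs use specially constructed graphs. Yano and Wadayama \cite{YW} studied the problem on typical graphs, namely on the uniform ensemble with $k$ vertices and $n$ edges. They bounded the expected failure probability through the cut-set weight distribution, which they regarded as the weight distribution of a low-density generator matrix (LDGM) code. They also proposed the regime $n=\beta k^2$ for further study. A basic question about this ensemble is whether bounds and approximations are needed at all: can the failure probability of a typical member be evaluated exactly in polynomial time?

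The standard proofs of average-case \#P-hardness use inputs that contain large random numbers. Examples are the permanent over a large finite field \cite{Lipton,CPS}, the Gaussian permanent \cite{AA}, and the Sherrington-Kirkpatrick partition function. For the last of these, Gamarnik and K{\i}z{\i}lda\u{g} \cite{GK} use at least logarithmically many bits for each coupling. Such proofs interpolate along a curve of inputs. An unweighted graph has only one bit for each pair of vertices, and so it offers no obvious curve. For unweighted Erd\H{o}s-R\'enyi graphs, Boix-Adser\`a, Brennan and Bresler \cite{BBB}, building on \cite{GR}, gave a worst-case to average-case reduction for counting cliques of a fixed size. Their result concerns the exponent of a polynomial running time, and it applies to algorithms with small error probability.

\subsection{Main contributions}
We answer the above question negatively for dense ensembles, unless ${\rm P}^{\#{\rm P}}={\rm BPP}$. Fix a rational $\epsilon\in(0,1)$ and put $\gamma=10^{-7}$. Theorem \ref{main} states that ${\rm P}^{\#{\rm P}}={\rm BPP}$ if a randomized polynomial-time algorithm $\cal A$ satisfies
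\begin{equation}
\Pr\left[\,|{\cal A}(G)-P_f(G,\epsilon)|\le 2^{-k^{3/2}}\right]\ge k^{-\gamma}
\end{equation}
for all large $k$, on an ensemble whose edge density lies between $k^{-\gamma}$ and $1-k^{-\gamma}$. Thus, it is hard to succeed even on a vanishing fraction of the graphs.

The theorem is proved for a family of partition functions. It implies that exact counting of connected spanning subgraphs, and exact evaluation of the cut-set weight distribution, are \#P-hard for a graph chosen uniformly from all graphs on $k$ vertices. It also shows that, at rational points with $y>1$, the Tutte polynomial is hard on this distribution wherever it is hard in the worst case (Corollary \ref{cor}). We know of no earlier proof of \#P-hardness on this distribution for any evaluation of the Tutte polynomial.

The proof has the following parts.
\begin{itemize}
\item Cuts that separate different numbers of vertices contribute to different digits of $P_f$. Their contributions can therefore be read separately (Section \ref{seclayer}).
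\item Among the cuts that separate about $k^{0.3}$ vertices, the lightest differ only on a small set of vertices with similar degrees. They define an Ising model on this set, whose external fields are determined by the degrees. We can shift these degrees slightly without noticeably changing the ensemble, and this provides a curve for interpolation (Sections \ref{seclist} and \ref{secmain}).
\item The graph of this Ising model is itself dense and random. Modulo a suitable prime $\ell$, its interaction $\epsilon^{-2}$ equals $-1$, and then most vertices can be summed out so as to leave a prescribed graph. Modulo a high power of $\ell$, the difference between $\epsilon^{-2}$ and $-1$ acts as an error of low Hamming weight. An error-detecting code removes this error (Section \ref{secenc}).
\end{itemize}

Several ingredients come from earlier work. Extrapolation from slightly shifted random inputs appears in \cite{AA}. Our decoder adapts Sudan's algorithm \cite{Sudan} to noisy real data; a noise-tolerant unique decoder appears in \cite{BFLL}. The rule for summing out a vertex is the measurement rule for graph states \cite{HEB}. Ascoli et al.\ \cite{Ascoli} and Chao and Xu \cite{CX} proved that random graphs contain all small graphs as vertex-minors. We need a version that can be sampled efficiently and detects errors, and we prove it directly. The use of punctured Reed-Muller codes with eighth roots of unity is borrowed from fault-tolerant quantum computation \cite{KLZ,BK}.

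\section{Preliminaries}
\subsection{Random graph ensemble}
The ensemble ${\cal G}_{k,n}$ is the uniform distribution on simple graphs with vertex set $V=\{1,\ldots,k\}$ and $n$ edges. The ensemble of \cite{YW} also labels the edges. This makes no difference, since a reduction can attach random labels. The random graph whose edges are present independently with probability $p$ is denoted by $\mathbb G(k,p)$. We put
\[
p=n\Big/\binom k2,\qquad \rho=\min\{p,1-p\},\qquad D=(k-1)p .
\]
Two rational numbers $\epsilon=a/b\in(0,1)$, in lowest terms, and $q\neq1$ are fixed throughout. Implied constants may depend on them. In the lemmas, $\nu$ is a sufficiently large integer, and we assume
\begin{equation}\label{param}
N=\nu^{40},\qquad k=N^{100000},\qquad \rho\ge k^{-\gamma}=N^{-1/100}.
\end{equation}
No exponent has been optimized. The {\em distance} between two distributions means their total variation distance. We ignore the exponentially small error caused by simulating rational probabilities with fair coins.

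\subsection{Cut-set weight distribution and network failure probability}
For $S\subset V$, let $e_G(S)$ be the number of edges inside $S$, and let $\deg_G(v,S)$ be the number of neighbors of $v$ in $S$. The cut-set determined by $S$ has weight
\[
\partial_G(S)=\sum_{v\in S}\deg_G(v)-2e_G(S).
\]
For a family of numbers $(h_v)$, we write $h(S)=\sum_{v\in S}h_v$.

Following \cite{YW}, let $A_{u,v}(G)$ be the number of sets $S$ with $|S|=u$ and $\partial_G(S)=v$, and let $B_v(G)$ be the number of cut-sets of weight $v$. If $G$ is connected, then $B_v(G)=\frac12\sum_uA_{u,v}(G)$.

\begin{definition}
Let $G'$ be the spanning subgraph of $G$ formed by the surviving edges, and let $\kappa(G')$ be its number of components. With the convention $0^0=1$, we define
\begin{equation}
\Phi_q(G,\epsilon)=\E\big[q^{\kappa(G')-1}\big].
\end{equation}
\end{definition}

In particular, $P_f=1-\Phi_0$. For a partition $\pi$ of the vertex set, let $|\pi|$ be the number of blocks and $\cut(\pi)$ the number of edges between different blocks. Put $(x)_j=x(x-1)\cdots(x-j+1)$. The following expansion is standard.

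\begin{lemma}\label{expansion}
For every graph $G$, we have $\E[x^{\kappa(G')}]=\sum_\pi (x)_{|\pi|}\epsilon^{\cut(\pi)}$. Hence,
\begin{equation}\label{part}
\Phi_q(G,\epsilon)=\sum_\pi (q-1)_{|\pi|-1}\,\epsilon^{\cut(\pi)}.
\end{equation}
\end{lemma}
\begin{proof}
For a positive integer $x$, both sides of the first identity give the expected number of $x$-colorings that are constant on every surviving edge. They are therefore equal as polynomials in $x$. Dividing by $x$ gives (\ref{part}).
\end{proof}

For connected $G$, it follows that $\Phi_2(G,\epsilon)=\sum_vB_v(G)\epsilon^v$ is the cut-set weight enumerator.

\subsection{Known results}\label{known}
We use the following three facts.

{\em Cubic polynomials} \cite{EK}. For a polynomial $g$ over $\F_2$ in $\nu$ variables, of degree at most $3$ and without constant term, put $\gap(g)=\sum_{y\in\F_2^\nu}(-1)^{g(y)}$. Every \#P function reduces to one evaluation of $\gap$. Indeed, describe the accepting computations of a circuit by quadratic equations $Q_1=\cdots=Q_m=0$, and introduce new variables $y_1,\ldots,y_m$. Then $\gap(\sum_jy_jQ_j)$ is $2^m$ times the number of accepted inputs.

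{\em Reed-Muller codes} \cite[Chs.~13 and 15]{MS}. Let $d\ge1$, and let ${\rm RM}(d,3d+1)$ be the space of functions $\F_2^{3d+1}\to\F_2$ of degree at most $d$. By McEliece's theorem, all its Hamming weights are divisible by $8$. Its dual distance is $2^{d+1}$. Thus, any $2^{d+1}-1$ coordinates of a uniform codeword are independent and uniform.

{\em Amplification} \cite{CPS}. Suppose that, for some constant $C$, a randomized polynomial-time algorithm computes the permanent of a uniform $m\times m$ matrix with probability at least $m^{-C}$, over prime fields whose order exceeds a suitable polynomial in $m$. Then ${\rm P}^{\#{\rm P}}={\rm BPP}$.

\section{Cut-set layers of a random graph}\label{seclayer}
\subsection{Separation of the layers}
For $S\subset V$, put $z_G(S)=\E[(q-1)^{\kappa(G'[S])}]$, with $z_G(\emptyset)=1$. For $u<k/2$, the $u$th {\em layer} is
\begin{equation}
F_u(G)=\sum_{|S|=u}z_G(S)\,\epsilon^{\partial_G(S)}.
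\end{equation}
By Lemma \ref{expansion} applied to $G[S]$, this is the contribution to (\ref{part}) of the partitions whose largest block has size $k-u$. For $q=2$, it equals $\sum_vA_{u,v}(G)\epsilon^v$.

\begin{definition}
A graph $G$ on $V$ with $n$ edges is {\em balanced} if, for all $v\in V$ and $S\subset V$,
\begin{equation}\label{bal}
|\deg_G(v)-D|\le2k^{0.51},\qquad \left|e_G(S)-p\binom{|S|}2\right|\le k^{0.01}|S|^{3/2}.
\end{equation}
\end{definition}

\begin{lemma}\label{layers}
Let $G$ be balanced. From a rational number within $2^{-k^{3/2}}$ of $\Phi_q(G,\epsilon)$, all $F_u(G)$ with $u\le k^{0.31}$ can be computed exactly in polynomial time.
\end{lemma}
\begin{proof}
Say that a partition has {\em type} $u$ if its largest block has size $k-u$. There are at most $k^{2u}$ such partitions. Each has at most $u+1$ blocks, so its coefficient in (\ref{part}) has absolute value at most $k^{2u}$.

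For $|S|\le k/2$, (\ref{bal}) gives $\partial_G(S)\ge|S|(D-p|S|-4k^{0.51})\ge|S|pk/3$. Hence, $\partial_G(S)\ge p|S|(k-|S|)/3$ for every $S$. Summing over the blocks and dividing by two, we obtain $\cut(\pi)\ge uD/6$ for a partition of type $u$. If $u\le k^{0.32}$, then summing the degrees outside the largest block gives the sharper estimate
\begin{equation}\label{narrow}
|\cut(\pi)-uD|\le 2uk^{0.51}+u^2\le k^{0.84}.
\end{equation}
Since $D\ge k^{0.99}$, it follows for $u\le k^{0.31}$ that
\begin{equation}\label{tail}
\left|\Phi_q-\sum_{j=0}^uF_j\right|\le\sum_{u<j\le k^{0.32}}k^{4j}\epsilon^{jD-k^{0.84}}+\sum_{j>k^{0.32}}\big(k^4\epsilon^{D/6}\big)^j\le\epsilon^{(u+1/2)D}.
\end{equation}
Let $q_0$ be the denominator of $q$. By (\ref{narrow}), $F_u$ is an integer multiple of
\[
\lambda_u=\epsilon^{\lfloor uD\rfloor}(ab)^{-\lceil2k^{0.84}\rceil}q_0^{-u}\ \ge\ \epsilon^{(u+1/4)D}.
\]
Moreover, $2^{-k^{3/2}}\le\epsilon^{(u+1/2)D}$. We therefore obtain $F_u$ by subtracting $F_0,\ldots,F_{u-1}$ from the given number and rounding to the nearest multiple of $\lambda_u$.
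\end{proof}

The next lemma allows us to replace $z_G(S)$ by the nonzero constant $q-1$ for the sets that matter.

\begin{lemma}\label{zlemma}
Let $G$ be balanced. Then $|z_G(S)|\le\exp(k^{0.04})$ for every $S$. If $k^{0.29}\le|S|\le k^{0.31}$ and $\deg_G(v,S)\ge p|S|-k^{0.17}$ for all $v\in S$, then
\[
|z_G(S)-(q-1)|\le\epsilon^{k^{0.25}}.
\]
\end{lemma}
\begin{proof}
Put $Q=1+|q-1|$ and $\kappa=\kappa(G'[S])$. Then $\kappa$ is at most the number of vertices of $S$ with no surviving edge to a smaller vertex of $S$. These events are independent for different vertices.

Let $S_0$ consist of the vertices of $S$ with at most $k^{0.01}$ smaller neighbors in $G[S]$. Then $e_G(S_0)\le k^{0.01}|S_0|$, and (\ref{bal}) forces $|S_0|\le k^{0.03}$. Therefore,
\[
\E[Q^{2\kappa}]\le Q^{2|S_0|}\big(1+Q^2\epsilon^{k^{0.01}}\big)^k\le\exp(k^{0.04}),
\]
which proves the first claim.

Under the additional hypotheses, every $T\subset S$ with $|T|\le|S|/2$ is joined to $S\setminus T$ by at least
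\[
|T|\big(p|S|-k^{0.17}-p|T|-2k^{0.165}\big)\ge|T|k^{0.28}
\]
edges. A union bound gives $\Pr[\kappa\ne1]\le\epsilon^{k^{0.27}}$. By the Cauchy-Schwarz inequality, $|z_G(S)-(q-1)|\le2(\E[Q^{2\kappa}]\Pr[\kappa\neq1])^{1/2}$, which proves the second claim.
\end{proof}

\subsection{Vertices of small degree}
We define
\[
\sigma=\sqrt{kp(1-p)},\qquad \Delta=\lfloor\sigma k^{-0.3}\rfloor,\qquad W_0=N^2\Delta,\qquad W=N^{10}\Delta .
\]
Then $k^{0.199}\le\Delta\le k^{0.2}$. Let $\theta_0$ be an integer within $1$ of $D-\sigma\sqrt{1.4\ln k}$. The number $\Delta$ is roughly the spacing of the degrees near $\theta_0$. For an integer $\theta$ with $\theta_0\le\theta<\theta_0+\Delta$, put
\begin{equation}\label{sets}
\begin{aligned}
Z&=\{v:\deg_G(v)\le\theta\},\\
X&=\{v:\theta-W<\deg_G(v)\le\theta+W\},\\
X_0&=\{v:\theta<\deg_G(v)\le\theta+W_0\}.
\end{aligned}
\end{equation}

\begin{lemma}\label{typical}
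With probability $1-O(1/k)$, a graph $G$ from ${\cal G}_{k,n}$ has the following properties for all such $\theta$.
\begin{enumerate}
\item For all $v$ and $S$, we have $|\deg_G(v)-D|\le k^{0.51}$ and $|e_G(S)-p\binom{|S|}2|\le|S|^{3/2}\ln k$.
\item We have $k^{0.295}\le|Z|\le k^{0.305}$ and $|X_0|\ge N$. At most $N^{11}$ vertices have degree within $3W$ of $\theta_0$.
\item If no vertex has degree $\theta+1$, then $\big|\deg_G(v,Z)-p|Z|\big|\le k^{0.16}$ for all $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
The graph $\mathbb G(k,p)$ has exactly $n$ edges with probability at least $k^{-2}$, because $n$ is the mode. It is therefore sufficient to bound the failure probability by $O(k^{-3})$ in $\mathbb G(k,p)$. Property 1 follows from Hoeffding's inequality and a union bound.

For property 2, split $V$ into $\lceil\ln k\rceil$ groups of nearly equal size. Fix a group $V'$ and reveal the edges inside it. An internal degree has variance $O(\sigma^2/\ln k)$. By Bernstein's inequality, with probability $1-O(k^{-5})$, all internal degrees are within $O(\sigma)$ of their mean. Condition on such an outcome. The degrees of the vertices of $V'$ are then independent shifted binomial variables, with mean $D+O(\sigma)$ and variance $(1-o(1))\sigma^2$.

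Uniformly over integers $x$ with $|x-\theta_0|\le\sigma$, Stirling's formula and Bernstein's inequality give, respectively,
\[
\Pr[\deg(v)=x]=k^{-0.7+o(1)}/\sigma,\qquad \Pr[\deg(v)\le x]\le k^{-0.7+o(1)}.
\]
The three counts in property 2, restricted to $V'$, thus have conditional means $k^{0.3+o(1)}$, $N^2k^{o(1)}$ and $N^{10}k^{o(1)}$. Each mean is at least $N$. By the Chernoff bound, each count is within a factor of two of its mean, except with probability $e^{-\Omega(N)}$. A union bound over the groups and over $\theta$ proves property 2.

For property 3, let $Z^v$ be the set of vertices of degree at most $\theta$ in $G-v$. This set is independent of the edges at $v$. By Hoeffding's inequality, except with probability $O(k^{-3})$, we have $|\deg_G(v,Z^v)-p|Z^v||\le|Z^v|^{1/2}\ln k$ for all $v$ and $\theta$. If no vertex has degree $\theta+1$, then $Z^v=Z\setminus\{v\}$, and the claim follows from property 2.
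\end{proof}

\section{Encoding of a cubic polynomial in a random graph}\label{secenc}
In this section, $g$ is a polynomial in $\nu$ variables as in Section \ref{known}. We encode $\gap(g)$ in an Ising model whose graph is nearly distributed as $\mathbb G(N,p)$.

Let $\omega=e^{\pi i/4}$. For a graph $H$ with vertex weights $x=(x_v)$, define
\begin{equation}
\Psi(H,x)=\sum_{S\subset V(H)}(-1)^{e_H(S)}\prod_{v\in S}x_v .
\end{equation}
Let $x^T$ denote the weights obtained from $x$ by changing the signs on $T$. We regard $T$ as an error pattern. The all-one weights are denoted by $\mathbf 1$.

\subsection{A graph that detects errors}
\begin{lemma}\label{target}
In polynomial time, one can construct a graph $H$ with at most $2N^{1/4}$ vertices, a set $C\subset V(H)$ of size $N^{1/4}$, and weights $x_v$ that are powers of $\omega$, with the following properties.
\begin{enumerate}
\item $\Psi(H,\mathbf 1)$ is a power of $2$, and $\Psi(H,x)=2^{-\nu}\gap(g)\,\Psi(H,\mathbf 1)$.
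\item If $0<|T|\le2\nu$, or if $T\cap C\ne\emptyset$, then $\Psi(H,x^T)=\Psi(H,\mathbf 1^T)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Any three bits, not necessarily distinct, satisfy the integer identity
\[
4y_1y_2y_3=y_1+y_2+y_3-(y_1\oplus y_2)-(y_1\oplus y_3)-(y_2\oplus y_3)+(y_1\oplus y_2\oplus y_3).
\]
Applying it to each monomial of $g$, we obtain linear forms $\lambda_1,\ldots,\lambda_s$ over $\F_2$ and signs $c_j=\pm1$, with $s\le7\nu^3$, such that
\[
(-1)^{g(y)}=\prod_{j=1}^s\omega^{c_j\lambda_j(y)}.
\]
Here and below, a bit in an exponent is read as the integer $0$ or $1$.

Choose $d$ with $\nu<2^d\le2\nu$. Consider the linear space of tuples $(y,\xi_1,\ldots,\xi_s)$ with $\xi_j\in{\rm RM}(d,3d+1)$ and $\xi_j(0)=\lambda_j(y)$. Let $\cal C$ be the binary linear code formed by the words $(\xi_j(\beta))_{j\le s,\,\beta\ne0}$. Its length is at most $112\nu^6$, and a uniform tuple gives a uniform codeword. Assign the weight $\omega^{-c_j}$ to the coordinate $(j,\beta)$. Since the Hamming weight of $\xi_j$ is divisible by $8$, the product of the weights over the support of a codeword is
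\begin{equation}\label{transversal}
\prod_j\prod_{\beta\neq0}\omega^{-c_j\xi_j(\beta)}=\prod_j\omega^{c_j\xi_j(0)}=(-1)^{g(y)}.
\end{equation}
Since $2^{d+1}-1\ge2\nu+1$, any $2\nu$ coordinates of the codeword are independent and uniform, even when $y$ is given.

The graph $H$ has one {\em data vertex} for each coordinate, with the weight just assigned. For each row of a full-rank parity check matrix of $\cal C$, it has $2\nu+1$ {\em check vertices}, each adjacent exactly to the support of that row. Finally, it has a set $C$ of $\nu^{10}=N^{1/4}$ isolated vertices. Check vertices and isolated vertices have weight $1$. The number of vertices outside $C$ is $O(\nu^7)$.

Summing over a check vertex gives $2$ if its parity check is satisfied and $0$ otherwise. Up to a common power of $2$, both $\Psi(H,x)$ and $\Psi(H,\mathbf 1)$ are thus sums over $\cal C$. Property 1 follows from (\ref{transversal}).

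If $T$ meets $C$, then the sum has a factor $1-1=0$. Now let $0<|T|\le2\nu$. If $T$ contains a check vertex, then it misses another copy of the same check. These two vertices impose opposite parities, so the sum vanishes. If $T$ contains only data vertices, then the sum vanishes for each fixed $y$, because the coordinates in $T$ are uniform.
\end{proof}

\subsection{Elimination of vertices}
Let $B$ and $R$ be disjoint vertex sets of a graph $\Gamma$. Starting from $\Gamma[B\cup R]$, process the vertices $w\in B$ in increasing order: complement the subgraph induced on the current neighbors of $w$, and then delete $w$. The resulting graph on $R$ is denoted by $\Gamma*B$. Let $r_u$ be the adjacency vector from $u\in R$ to $B$.

\begin{lemma}\label{elim}
There is an invertible symmetric $B\times B$ matrix $M_B$ over $\F_2$, depending only on $\Gamma[B]$, such that the adjacency matrices satisfy
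\begin{equation}\label{schur}
(\Gamma*B)_{uv}=\Gamma_{uv}+r_u\cdot M_Br_v\qquad(u,v\in R,\ u\ne v).
\end{equation}
There are also integers $n_v$, depending only on $\Gamma$, $B$ and $R$, with the following property. Given weights $x$ on $R$, put $\tilde x_v=i^{n_v}x_v$ on $R$ and $\tilde x_v=i^{n_v}$ on $B$. Then, for every $T\subset B\cup R$,
\begin{equation}\label{elimeq}
\Psi(\Gamma[B\cup R],\tilde x^T)=(1+i)^{|B|}\,\zeta_T\,\Psi(\Gamma*B,x^{T^*}),
\end{equation}
where $\zeta_T$ is a power of $i$, $\zeta_\emptyset=1$, and
\[
T^*=\{u\in R: 1_T(u)+r_u\cdot M_B1_{T\cap B}=1\}.
\]
Both $M_B$ and the $n_v$ are computable in polynomial time.
\end{lemma}
\begin{proof}
Consider a vertex outside $B$ with adjacency vector $r$. Let $(\Lambda r)_w$ indicate whether it is adjacent to $w$ when $w$ is processed. This bit equals $r_w$ plus the sum of $(\Lambda r)_{w'}$ over those $w'<w$ that are adjacent to $w$ when $w'$ is processed. Hence, $\Lambda$ is a unitriangular linear map determined by $\Gamma[B]$. The pair $uv$ is complemented $\Lambda r_u\cdot\Lambda r_v$ times modulo $2$. Thus, (\ref{schur}) holds with $M_B=\Lambda^{\top}\Lambda$.

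Write $s_v$ for the indicator of $v\in S$. Suppose that $w$ has weight $i$, and let $L=\sum s_v$ over its current neighbors. Summing over $s_w$ produces the factor
\[
1+i(-1)^L=(1+i)(-i)^{L^2}=(1+i)\prod_v(-i)^{s_v}\prod_{u<v}(-1)^{s_us_v},
\]
where the products run over the neighbors of $w$. This factor complements the neighborhood and multiplies the weight of each neighbor by $-i$. Let $n_v$ be the number of times that the weight of $v$ is multiplied in this way, increased by one if $v\in B$. Then each vertex of $B$ has weight $i$ when it is processed, and the final weights on $R$ are $x$. This proves (\ref{elimeq}) for $T=\emptyset$.

For general $T$, represent the sign changes by an extra vertex that is adjacent to $T$ and always belongs to $S$. Its presence does not affect the other weights or the edges between the other vertices. At the end, its weight is a power of $i$, and by (\ref{schur}) its neighborhood is $T^*$.
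\end{proof}

\subsection{Planting in a random graph}
We identify the vertex set of the graph $H$ from Lemma \ref{target} with $R=\{1,\ldots,m\}$, and we put $V_1=\{m+1,\ldots,N\}$. A graph $\Gamma$ on $\{1,\ldots,N\}$ and a set $B\subset V_1$ form a {\em valid pair} if the following conditions hold:
\begin{itemize}
\item $\Gamma*B=H$;
\item $T^*\cap C\neq\emptyset$ for every $T\subset B\cup R$ with $|T|\le2\nu$ and $T\cap B\ne\emptyset$.
\end{itemize}

\begin{lemma}\label{plant}
In randomized polynomial time, one can sample a pair $(\Gamma,B)$ that is valid with probability $1-O(N^{-2})$, such that $\Gamma$ is within distance $O(N^{-2})$ of $\mathbb G(N,p)$.
\end{lemma}
\begin{proof}
Put $m'=\binom m2\le2N^{1/2}$ and $\delta=\exp(-N^{3/4})$. In the {\em null experiment}, $\Gamma$ is drawn from $\mathbb G(N,p)$, and $B,B'$ are independent uniform subsets of $V_1$. We show that conditioning this experiment on $\Gamma*B=H$ gives the required properties, and then we give a sampler. We now regard $r_u$ as the adjacency vector from $u$ to all of $V_1$, and we extend $M_B$ and $M_{B'}$ by zeros. The Hamming weight is denoted by $w_H$.

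{\em Step 1: a weight estimate.} Let $r$ be the sum of a fixed nonempty family of the $r_u$. Let $f\in\F_2^{V_1}$ be determined by $B$, $B'$, $\Gamma[V_1]$ and the restrictions of the $r_u$ to $B'$. We claim that
\begin{equation}\label{bias}
\E\big[(1-2\rho)^{w_H(M_Br+f)}\big]\le\delta .
\end{equation}
Given the data just listed, $M_Br+f$ is an injective function of the restriction of $r$ to $B\setminus B'$. The coordinates of this restriction are independent, and each takes either value with probability at most $1-\rho$. Hence,
\[
\Pr\big[w_H(M_Br+f)\le N^{0.9}\big]\le(N+1)^{N^{0.9}}\,\E\big[(1-\rho)^{|B\setminus B'|}\big]=(N+1)^{N^{0.9}}(1-\rho/4)^{N-m}.
\]
Both this quantity and $(1-2\rho)^{N^{0.9}}$ are less than $\delta/2$, which proves (\ref{bias}).

{\em Step 2: characters.} Fix $T\subset V_1$, and define its syndrome by ${\rm syn}(T)=(r_u\cdot M_B1_{T\cap B})_{u\in C}$. Regard graphs on $R$ as vectors in $\F_2^{m'}$. For $c,c'\in\F_2^{m'}$ and $c''\in\F_2^C$, put
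\[
\psi=c\cdot(\Gamma*B)+c'\cdot(\Gamma*B')+c''\cdot{\rm syn}(T).
\]
Suppose that $c\ne0$, and choose $u$ such that $c_{uv}=1$ for some $v$. By (\ref{schur}), $\psi$ is an affine function of $r_u$. Its coefficient vector has the form $M_Br+f$ of Step 1, with $r=\sum_{v\ne u}c_{uv}r_v$. Averaging first over $r_u$ and using (\ref{bias}), we obtain
\begin{equation}\label{char}
\E\Big[\big|\E[(-1)^\psi\mid B,B',\Gamma[V_1]]\big|\Big]\le\delta .
\end{equation}

{\em Step 3: the conditional distribution.} Fourier inversion, (\ref{char}) and the symmetry between $B$ and $B'$ give
\[
\big|\Pr[\Gamma*B=H]-2^{-m'}\big|\le\delta,\qquad\big|\Pr[\Gamma*B=\Gamma*B'=H]-4^{-m'}\big|\le\delta .
\]
The function $\phi(\Gamma)=2^{m'}\Pr[\Gamma*B=H\mid\Gamma]$ therefore satisfies $\E[(\phi-1)^2]\le3\cdot4^{m'}\delta$. Given $\Gamma*B=H$, the graph $\Gamma$ has density $\phi/\E[\phi]$ with respect to $\mathbb G(N,p)$. Its distance from $\mathbb G(N,p)$ is thus $O(N^{-2})$.

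If $\emptyset\ne T\subset B$, then $M_B1_T\ne0$. Given $B$ and $\Gamma[V_1]$, the coordinates of ${\rm syn}(T)$ are then independent in the null experiment, and each takes either value with probability at most $1-\rho$. Apply Fourier inversion again, and use (\ref{char}) for the terms with $c\neq0$. For every nonempty $T\subset V_1$ and every $\tau\in\F_2^C$, this gives
\[
\Pr[T\subset B,\ {\rm syn}(T)=\tau,\ \Gamma*B=H]\le2^{-m'}(1-\rho)^{|C|}+\delta .
\]
If $\Gamma*B=H$ and the pair is not valid, then this event occurs for some $T$ and $\tau$ of weight at most $2\nu$. The conditional probability of an invalid pair is hence at most
\[
2(N+1)^{4\nu}\big((1-\rho)^{|C|}+2^{m'}\delta\big)=O(N^{-2}),
\]
because $\rho|C|\ge N^{0.24}$.

{\em Step 4: sampling.} In the null experiment, each coordinate of $r_u$ can be generated as follows. With probability $2\rho$ it is declared {\em free} and receives a uniform bit. Otherwise, it receives its more probable value.

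The sampler draws $B$, $\Gamma[V_1]$, $\Gamma[R]$ and the free positions as in the null experiment. It then treats $u=1,\ldots,m$ in order. The conditions
\[
r_u\cdot M_Br_v=H_{uv}+\Gamma_{uv}\qquad(v<u)
\]
are $u-1$ linear equations in the free bits of $r_u$. If their coefficient vectors are independent, the sampler chooses a uniform solution. Otherwise, it fails and returns an arbitrary pair.

The successful outcomes are exactly those with $\Gamma*B=H$ and with all systems independent. Each has $2^{m'}$ times its null probability. In the null experiment, a dependence at step $u$ means that $M_Br$ vanishes on the free positions of $r_u$, for some nonempty sum $r$ of earlier vectors. By (\ref{bias}), some dependence occurs with probability at most $m2^m\delta$. The sampler is therefore within distance $O(m2^{m+m'}\delta)=O(N^{-2})$ of the conditional distribution.
\end{proof}

\subsection{Recovery of the gap from an Ising model}
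We now pass from the interaction $-1$ to the interaction $\epsilon^{-2}$. The lemma allows arbitrary external fields $h_v$, because the reduction will not be able to choose them.

\begin{lemma}\label{ising}
Let $(\Gamma,B)$ be valid, and let $h\in\Z^N$. From $g$, $\Gamma$, $B$ and the residues $h_v\bmod4$, one can compute in polynomial time integers $0\le\alpha_v\le64N^2$ such that $\gap(g)$ is computable in polynomial time from these data and the coefficients of
\begin{equation}\label{Idef}
I(t)=\sum_{S\subset\{1,\ldots,N\}}\epsilon^{h(S)-2e_\Gamma(S)}\,t^{\alpha(S)}.
\end{equation}
\end{lemma}
\begin{proof}
The integer $a^2+b^2$ is at least $5$ and is not divisible by $4$. It thus has an odd prime factor $\ell$. This prime does not divide $ab$, and $\epsilon^2\equiv-1\pmod\ell$. By Hensel's lemma, there is $\iota\in\Z/\ell^{\nu+1}\Z$ with $\iota^2=-1$ and $\iota\equiv\epsilon\pmod\ell$. We compute in the ring
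\[
{\cal R}=(\Z/\ell^{\nu+1}\Z)[\omega]/(\omega^2-\iota).
\]
Since $\omega^4=-1$ and $2$ is a unit in $\cal R$, the identities of Lemmas \ref{target} and \ref{elim} hold there, with $i=\iota$.

Write $\epsilon=\iota\beta$, so that $\beta\equiv1\pmod\ell$. For $S\subset B\cup R$ with indicator vector $s$, put
\[
f(S)=\beta^{h(S)-2e_\Gamma(S)}=\prod_{v}\big(1+(\beta^{h_v}-1)s_v\big)\prod_{uv\in E(\Gamma)}\big(1+(\beta^{-2}-1)s_us_v\big).
\]
A product of $\nu+1$ multiples of $\ell$ vanishes in $\cal R$. Hence, $f$ is a polynomial of degree at most $2\nu$ in $s$, and it has an expansion
\[
f(S)=\sum_{T\subset B\cup R,\ |T|\le2\nu}f_T\,(-1)^{|S\cap T|}.
\]
The coefficient $f_\emptyset$ is the average of $f$. It is congruent to $1$ modulo $\ell$, so it is a unit.

Let $x$ be the weights of Lemma \ref{target}. Choose $j_v\in\{0,\ldots,7\}$ with $\omega^{j_v}=\tilde x_v\iota^{-h_v}$ for $v\in B\cup R$. Then
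\begin{align}
\Sigma:=\sum_{S\subset B\cup R}\omega^{j(S)}\epsilon^{h(S)-2e_\Gamma(S)}
&=\sum_{|T|\le2\nu}f_T\,\Psi(\Gamma[B\cup R],\tilde x^T)\nonumber\\
&=f_\emptyset\,(1+\iota)^{|B|}\,\Psi(H,x).\label{sigma}
\end{align}
For the last equality, let $T\ne\emptyset$. If $T$ meets $B$, then $T^*$ meets $C$ by validity. Otherwise, $T^*=T$. In both cases, the term vanishes by (\ref{elimeq}) and Lemma \ref{target}.

Define $j'_v$ and $\Sigma'$ in the same way, with $\mathbf 1$ in place of $x$. The function $f$ is unchanged. By (\ref{sigma}), $\Sigma'$ is a unit and $2^\nu\Sigma/\Sigma'=\gap(g)$ in $\cal R$. This determines $\gap(g)$, because $|\gap(g)|\le2^\nu<\ell^{\nu+1}/2$.

Finally, put $\alpha_v=j_v+8Nj'_v$ on $B\cup R$ and $\alpha_v=64N^2$ elsewhere. Then $\alpha(S)<64N^2$ exactly when $S\subset B\cup R$. In that case, $j(S)$ and $j'(S)$ are the two digits of $\alpha(S)$ in base $8N$. Both $\Sigma$ and $\Sigma'$ can therefore be computed from the coefficients of $I(t)$.
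\end{proof}

\section{List decoding of noisy evaluations}\label{seclist}
The reduction will obtain many claimed values of a polynomial. Most may be wrong, and the rest are only approximate. The following lemma recovers a short list of candidates for one further value.

\begin{lemma}\label{list}
Let $d,L$ be positive integers such that $J=dL^2$ is sufficiently large. Let $t_1,\ldots,t_J$ be rationals between $2^{-J^2}$ and $1$, at mutual distance at least $2^{-J^2}$. Let $y_1,\ldots,y_J$ be rationals with $|y_j|\le2^J$, and let $0<\eta\le2^{-J^6}$ be the square of a rational.

In time polynomial in the length of these data, one can compute a list of at most $L$ rationals with the following property. Suppose that $P$ is a real polynomial of degree at most $d$, that the absolute values of its coefficients sum to at most $2^J$, and that $|P(t_j)-y_j|\le\eta$ for at least $5J/L$ indices $j$. Then some member of the list is within $\eta^{1/(4L)}$ of $P(0)$.
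\end{lemma}
\begin{proof}
Put $r=4dL$. We first find a polynomial $Q(t,y)$ with $\deg_tQ<r$ and $\deg_yQ\le L$, with coefficients of absolute value at most $2$, such that
\begin{equation}\label{Q}
|Q(t_j,y_j)|\le2\eta\ \text{ for all }j,\qquad\text{some coefficient of }Q(0,y)\text{ is at least }\sqrt\eta .
\end{equation}
If such a polynomial exists, then it can be found by solving $L+1$ linear programs. We prove existence by comparing volumes.

Write ${\rm ev}(Q)=(Q(t_j,y_j))_j\in\mathbb R^J$. For $0\le s\le r$, let $K_s$ consist of the vectors ${\rm ev}(Q)+e$ with $\deg_tQ<s$, $\deg_yQ\le L$, coefficients of absolute value at most $1$, and $\|e\|_\infty\le\eta$. In particular, $K_0$ is a cube of volume $(2\eta)^J$. Let $\Theta={\rm diag}(t_1,\ldots,t_J)$.

There are at least $\eta^{-L/2}$ polynomials $f(y)$ of degree at most $L$ whose coefficients are integer multiples of $\sqrt\eta$ of absolute value at most $1$. For each of them, ${\rm ev}(f)+\Theta K_{s-1}\subset K_s$. If these translates were pairwise disjoint for every $1\le s\le r$, we would have
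\[
{\rm vol}(K_r)\ge\big(\eta^{-L/2}2^{-J^3}\big)^r(2\eta)^J\ge\eta^{-J}2^{-4J^4}\ge2^{J^7-4J^4}.
\]
However, all coordinates in $K_r$ are at most $2^{2J^2}$ in absolute value, so ${\rm vol}(K_r)\le2^{3J^3}$. Two translates must therefore meet. Subtracting the two representations of a common point gives a polynomial $Q=f-f'+t(Q'-Q'')$ with $f\ne f'$. It satisfies (\ref{Q}), after a change of sign if necessary.

Write $Q(0,y)=c\prod_s(y-\zeta_s)$. The list consists of the real parts of the roots $\zeta_s$, computed to within $\frac12\eta^{1/(4L)}$. Roots of a rational polynomial can be approximated in time polynomial in its length and the number of required bits \cite{Pan}.

Let $P$ be as in the statement. The polynomial $Q(t,P(t))$ has degree less than $5dL=5J/L$. At each of the $5J/L$ agreeing nodes, its absolute value is at most $\eta2^{O(J^2)}$. Lagrange interpolation gives $|Q(0,P(0))|\le\eta2^{O(J^3)}\le\eta^{0.9}$. By (\ref{Q}), we also have $|c|\prod_s(1+|\zeta_s|)\ge\sqrt\eta$. Hence,
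\[
\prod_s\frac{|P(0)-\zeta_s|}{1+|\zeta_s|}\le\eta^{0.4}.
\]
The product is nonempty, and some root $\zeta$ satisfies $|P(0)-\zeta|\le\eta^{0.4/L}(1+|\zeta|)$. Since $|\zeta|\le2^J+|P(0)-\zeta|$, we conclude that
\[
|P(0)-\zeta|\le2\eta^{0.4/L}(1+2^J)\le\tfrac12\eta^{1/(4L)}.\qedhere
\]
\end{proof}

\section{Hardness of the network failure probability}\label{secmain}
\subsection{Construction of the queries}
Put
\[
d=N^{15},\qquad L=20N,\qquad J=dL^2,\qquad Y=\{1,\ldots,N^{70}\},\qquad Y'=\{1,\ldots,N^{170}\}.
\]
Edges to $Y$ will be used to shift degrees, and edges inside $Y'$ will keep the total number of edges equal to $n$.

Draw $G$ from ${\cal G}_{k,n}$, and draw $\theta$ uniformly from $\{\theta_0,\ldots,\theta_0+\Delta-1\}$. Define $Z$, $X$ and $X_0$ by (\ref{sets}). We call $(G,\theta)$ {\em good} if the following conditions hold:
\begin{itemize}
\item $G$ has the properties of Lemma \ref{typical};
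\item no degree is within $k^{0.18}$ of $\theta-W$, $\theta$ or $\theta+W$;
\item $Y'$ is disjoint from $Z\cup X$.
\end{itemize}
The reduction does not test these conditions. It aborts whenever one of its steps is impossible.

Let $\cal D$ be the set of pairs that lie inside $X$ or join $X$ to $Y$. Let ${\cal D}^+$ consist of $\cal D$ and the pairs inside $Y'$. A {\em pattern} is a subset of $\cal D$. To {\em complete} a pattern, use it as the edge set on $\cal D$, copy $G$ outside ${\cal D}^+$, and add a uniform set of pairs inside $Y'$ of the size that gives $n$ edges in total.

Put $\mu=\theta-\lfloor2p|Z|\rfloor$, and let $\chi_v=-1$ on $Z$ and $\chi_v=1$ elsewhere. Let $U$ consist of the first $N$ vertices of $X_0$, identified in order with $\{1,\ldots,N\}$. Given $g$, the queries $G_1,\ldots,G_J$ are constructed as follows.
\begin{enumerate}
\item Sample $(\Gamma,B)$ by Lemma \ref{plant}, independently of $(G,\theta)$.
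\item Form a pattern $K$ by placing $\Gamma$ on $U$ and including every other pair of $\cal D$ independently with probability $p$. Let $G_0$ be a completion of $K$, and put $b_v=\deg_{G_0}(v,Y)$ for $v\in X$.
\item For $v\in U$, put $h_v=\deg_{G_0}(v)-2\deg_{G_0}(v,Z)-\mu$, and compute $\alpha_v$ by the procedure of Lemma \ref{ising}. For $v\in X\setminus U$, put $\alpha_v=N^4$.
\item For $1\le j\le J$, modify $K$ by replacing the neighborhood in $Y$ of each $v\in X$ with a uniform subset of $Y$ of size $b_v+4j\chi_v\alpha_v$. Let $G_j$ be a completion of this pattern.
\end{enumerate}

\begin{lemma}\label{queries}
With probability $1-O(N^{-2})$, the pair $(G,\theta)$ is good and the construction does not abort. In that case, $G_0,\ldots,G_J$ are balanced. Each $G_j$ is within distance $O(N^{-2})$ of ${\cal G}_{k,n}$.
\end{lemma}
\begin{proof}
Assume the properties of Lemma \ref{typical}. At most $N^{11}$ vertices can violate the second condition of goodness, and each excludes $O(k^{0.18})$ values of $\theta$. By symmetry among the vertices, the third condition fails with probability $O(|Y'|k^{0.305}/k)$. The pair is therefore good except with probability $O(k^{-0.01})$.

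Fix a good pair. Then $|X|\le N^{11}$ and $|{\cal D}|\le2N^{81}$. By property 1 of Lemma \ref{typical}, the number of edges of $G$ in ${\cal D}^+$ is
\begin{equation}\label{count}
p|{\cal D}^+|+O(N^{255}\ln k),\qquad\text{where }|{\cal D}^+|\ge N^{340}/3 .
\end{equation}
Hence, every pattern can be completed. The shifts in step 4 are $O(N^{21})$. All the required sizes thus lie between $0$ and $|Y|$, except with probability $e^{-\Omega(N)}$.

Let the {\em class} of $(G,\theta)$ be the set of graphs with $n$ edges that agree with $G$ outside ${\cal D}^+$. Within the class, each degree differs from that in $G$ by at most $2N^{170}<k^{0.002}$. Consequently, every member is balanced and has the same set $X$. For fixed $\theta$, the classes of two good pairs are thus equal or disjoint. Resampling uniformly within these classes, while leaving all other graphs unchanged, preserves ${\cal G}_{k,n}$. It remains to show that, for a fixed good pair, $G_j$ is within distance $O(N^{-2})$ of the uniform distribution on its class.

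Reveal the pairs of $\cal D$ one at a time in a uniform member of the class. By (\ref{count}), each is an edge with conditional probability $p+O(N^{-85}\ln k)$. Its pattern is therefore within distance $O(N^{-2})$ of the pattern with independent edges of probability $p$. Given its pattern, the graph is distributed as a completion. By Lemma \ref{plant}, $K$ is also within distance $O(N^{-2})$ of the independent pattern.

Finally, we compare the pattern of $G_j$ with $K$. Condition on $(\Gamma,B)$, on the edges of $K$ inside $X$, and on all residues $b_v\bmod4$. These data determine every $\alpha_v$. The $b_v$ remain independent, and each is a binomial variable conditioned on a residue class of probability $1/4+o(1)$. Its distribution is unimodal on that class, with largest atom $O((\rho|Y|)^{-1/2})=O(N^{-34})$. Translating a unimodal distribution by one step changes it by a distance equal to its largest atom. The shifts therefore cost at most
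\[
|X|\cdot JN^4\cdot O(N^{-34})=O(N^{-2}).
\]
In both patterns, the neighborhoods in $Y$ are independent and uniform once their sizes are given. This completes the proof.
\end{proof}

\subsection{Polynomial structure of the light cut-sets}
We measure cut-set weights relative to that of $Z$. For $T\subset V$, note that $\chi(T)=|Z\triangle T|-|Z|$, and define the integer
\[
{\cal E}_j(T)=\partial_{G_j}(Z\triangle T)-\partial_{G_j}(Z)-\mu\chi(T).
\]
Call $T$ {\em admissible} if $0\le\chi(T)\le N$. By the definition of the layers,
\begin{equation}\label{yj}
y_j:=\frac1{q-1}\sum_{u=0}^N\epsilon^{-\partial_{G_j}(Z)-\mu u}F_{|Z|+u}(G_j)=\sum_{T\text{ admissible}}\frac{z_{G_j}(Z\triangle T)}{q-1}\,\epsilon^{{\cal E}_j(T)}.
\end{equation}
We also define
\begin{equation}
P(t)=\sum_{T\subset X,\ T\text{ admissible}}\epsilon^{{\cal E}_0(T)}\,t^{\alpha(T)},\qquad\eta=\epsilon^{2\lfloor W/8\rfloor}.
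\end{equation}

\begin{lemma}\label{poly}
Suppose that $(G,\theta)$ is good and the construction does not abort.
\begin{enumerate}
\item $P$ has degree at most $d$. Its coefficients are nonnegative and sum to at most $2^{N^{11}}$.
\item $|y_j-P(\epsilon^{4j})|\le\eta$ for $1\le j\le J$.
\item The terms of $P$ of degree less than $N^4$ form the polynomial $I(t)$ of (\ref{Idef}). Their coefficients are integer multiples of $b^{-2NW_0}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Expanding the cut-set weight around $Z$ gives the identity
\begin{equation}\label{energy}
{\cal E}_j(T)=\sum_{v\in T}\chi_v\big(\deg_{G_j}(v)-2\deg_{G_j}(v,Z)-\mu\big)-2\sum_{uv\in E(G_j[T])}\chi_u\chi_v .
\end{equation}
Put $\delta_v=|\deg_G(v)-\theta|$, so that $\delta_v>k^{0.18}$. The graphs $G$ and $G_j$ differ in fewer than $k^{0.002}$ pairs at each vertex. By property 3 of Lemma \ref{typical}, the term of $v$ in the first sum is therefore $\delta_v+O(k^{0.16})$. By (\ref{bal}), the second sum equals
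\[
2e_{G_j}(T\cap Z)+2e_{G_j}(T\setminus Z)-e_{G_j}(T)=\frac p2\big(\chi(T)^2-|T|\big)+O\big(k^{0.01}|T|^{3/2}\big).
\]
An admissible $T$ has $|T|\le2|Z|+N\le k^{0.31}$, so this quantity is $O(k^{0.165}|T|)$. For admissible $T$ and $0\le j\le J$, we conclude that
\begin{equation}\label{sandwich}
\tfrac12\delta(T)\le{\cal E}_j(T)\le2\delta(T).
\end{equation}
In particular, ${\cal E}_0(T)\ge0$. Together with $|X|\le N^{11}$ and $\alpha_v\le N^4$, this proves claim 1.

A set $T\not\subset X$ contains a vertex with $\delta_v\ge W$. By (\ref{sandwich}) and Lemma \ref{zlemma}, the total contribution of these sets to (\ref{yj}) has absolute value at most
\[
\frac{\exp(k^{0.04})}{|q-1|}\,k\,\epsilon^{W/2}\big(1+\epsilon^{k^{0.18}/2}\big)^k\le\epsilon^{W/3}.
\]
For $T\subset X$, the set $Z\triangle T$ differs from $Z$ in at most $N^{11}$ vertices. By Lemma \ref{typical}, it satisfies the additional hypotheses of Lemma \ref{zlemma} in $G_j$. Replacing $z_{G_j}(Z\triangle T)$ by $q-1$ in all these terms causes an error $O(2^{N^{11}}\epsilon^{k^{0.25}})$, which is less than $\epsilon^W$.

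The graphs $G_j$ and $G_0$ agree inside $X$. Since $Y\cap Z=\emptyset$, they also have the same values $\deg(v,Z)$ for $v\in X$. Thus, (\ref{energy}) gives ${\cal E}_j(T)={\cal E}_0(T)+4j\alpha(T)$ for $T\subset X$. This proves claim 2.

Since $\alpha(U)\le64N^3<N^4$, a set $T\subset X$ has $\alpha(T)<N^4$ exactly when $T\subset U$. Every such set is admissible, and (\ref{energy}) gives ${\cal E}_0(T)=h(T)-2e_\Gamma(T)$. By (\ref{sandwich}), $0\le{\cal E}_0(T)\le2NW_0$. This proves claim 3.
\end{proof}

\subsection{Worst-case to average-case reduction}
\begin{theorem}[Average-case hardness]\label{main}
Fix rational numbers $0<\epsilon<1$ and $q\ne1$, and let $\gamma=10^{-7}$. Let $\cal A$ be a randomized polynomial-time algorithm. Suppose that, for every sufficiently large $k$, there is an $n$ with $k^{-\gamma}\le n/\binom k2\le1-k^{-\gamma}$ such that
\begin{equation}
\Pr\left[\,|{\cal A}(G)-\Phi_q(G,\epsilon)|\le2^{-k^{3/2}}\right]\ge k^{-\gamma},
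\end{equation}
where the probability is over $G$ from ${\cal G}_{k,n}$ and the coins of $\cal A$. Then ${\rm P}^{\#{\rm P}}={\rm BPP}$. In particular, this conclusion holds with $P_f(G,\epsilon)$ in place of $\Phi_q(G,\epsilon)$.
\end{theorem}
\begin{proof}
Let $g$ be given. By adding unused variables, we may assume that $\nu$ is large. Define $N$ and $k$ by (\ref{param}), and guess $n$ uniformly in the permitted range. The guess is suitable with probability at least $k^{-2}$, and we assume that it is.

Construct $G_1,\ldots,G_J$ and run $\cal A$ on each. Apply the rounding procedure of Lemma \ref{layers} to each answer, and use (\ref{yj}) to obtain a claimed value $\hat y_j$. Replace it by $0$ if $|\hat y_j|>2^J$.

Call $j$ {\em successful} if $(G,\theta)$ is good, $(\Gamma,B)$ is valid, there is no abort, and ${\cal A}(G_j)$ has the stated accuracy. For a successful $j$, we have $\hat y_j=y_j$, because $G_j$ is balanced and $|Z|+N\le k^{0.31}$. By Lemmas \ref{plant} and \ref{queries}, each $j$ is successful with probability at least $k^{-\gamma}-O(N^{-2})\ge1/(2N)$. The fraction of successful indices lies between $0$ and $1$, and its mean is at least $1/(2N)$. With probability at least $1/(4N)$, it is therefore at least $1/(4N)=5/L$. Assume this event.

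Put $t_0=\epsilon^{N^2W_0}$. Apply Lemma \ref{list} with the nodes $\epsilon^{4j}-t_0$ and the values $\hat y_j$. Since $J=400N^{17}$ and $\Delta\ge k^{0.199}$, the conditions on the nodes and on $\eta$ hold. By Lemma \ref{poly}, the polynomial $P(t+t_0)$ satisfies the remaining conditions. Hence, with probability at least $1/L$, a uniform member $\hat P$ of the list satisfies
\[
|\hat P-P(t_0)|\le\eta^{1/(4L)}\le\epsilon^{N^9\Delta/400}\le t_0^{N^4}.
\]
Write $P(t)=\sum_sc_st^s$. For $s<N^4$, we then have
\[
\left|\,t_0^{-s}\Big(\hat P-\sum_{r<s}c_rt_0^r\Big)-c_s\right|\le\big(2^{N^{11}}+1\big)t_0<\tfrac12\,b^{-2NW_0}.
\]
By claim 3 of Lemma \ref{poly}, successive rounding recovers all coefficients of $I(t)$ exactly. Lemma \ref{ising} now gives $\gap(g)$.

All numbers used have polynomial length. We have thus obtained a randomized polynomial-time algorithm that, for every $g$, outputs $\gap(g)$ with probability at least $1/(80N^2k^2)=\nu^{-O(1)}$. By Section \ref{known}, there are a constant $C$ and a randomized polynomial-time algorithm that computes the permanent of every $m\times m$ matrix of nonnegative $m$-bit integers with probability at least $m^{-C}$. Reducing its output modulo a prime gives the hypothesis of the amplification theorem of \cite{CPS}. Therefore, ${\rm P}^{\#{\rm P}}={\rm BPP}$.

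The last assertion is the case $q=0$.
\end{proof}

\begin{corollary}\label{cor}
Let $G$ be drawn from $\mathbb G(k,p)$ with a fixed $0<p<1$, or from ${\cal G}_{k,n}$ with $n=n(k)$ in the range of Theorem \ref{main}. Suppose that, for all large $k$, a randomized polynomial-time algorithm computes one of the following exactly with probability at least $2k^{-\gamma}$:
\begin{enumerate}
\item the number of connected spanning subgraphs of $G$;
\item the cut-set weight distribution $(B_v(G))_v$;
\item the undetected error probability of the cut space of $G$ on a binary symmetric channel with a fixed rational crossover probability $0<\delta<1/2$;
\item the Tutte polynomial $T_G(x,y)$ at a fixed rational point with $y>1$ and $(x-1)(y-1)\ne1$.
\end{enumerate}
Then ${\rm P}^{\#{\rm P}}={\rm BPP}$.
\end{corollary}
\begin{proof}
For connected $G$, each quantity determines a value covered by Theorem \ref{main}. The first equals $2^n\Phi_0(G,1/2)$, and the second determines $\Phi_2(G,1/2)$. The third is
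\[
\sum_{v\ge1}B_v(G)\delta^v(1-\delta)^{n-v}=(1-\delta)^n\big(\Phi_2(G,\delta/(1-\delta))-1\big).
\]
The fourth is
\[
T_G(x,y)=y^n(y-1)^{1-k}\,\Phi_{(x-1)(y-1)}(G,1/y).
\]
At these densities, $G$ is connected with probability $1-O(1/k)$. The distribution $\mathbb G(k,p)$ is a mixture of the ensembles ${\cal G}_{k,n}$, with exponentially small weight outside the permitted range. In either model, some permitted $n$ therefore gives success probability at least $k^{-\gamma}$.
\end{proof}

The excluded points in item 4 are easy on every graph, since $\Phi_1=1$. Some requirement of high precision in Theorem \ref{main} is also necessary. For fixed $u$, the sum $F_0+\cdots+F_u$ is computable in polynomial time. By (\ref{tail}), it approximates $\Phi_q$ to within $\epsilon^{uD}$ on balanced graphs. At constant density, the first $Ck$ digits are therefore easy on almost all graphs, for every constant $C$.

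\section{Conclusion}
We have shown that, for every fixed rational edge failure probability in $(0,1)$, exact evaluation of the network failure probability is \#P-hard on average over the dense random graph ensemble. The reduction tolerates algorithms that fail on all but a $k^{-\gamma}$ fraction of the graphs. The link between network failures and the cut-set weight distribution, used in \cite{YW} to obtain bounds, is also the source of the hardness. In the digits read by the reduction, the failure probability is determined by the light cut-sets, and these cut-sets can encode an arbitrary counting problem.

Two questions remain open. First, our proof needs large degree fluctuations and many edges among the vertices of small degree. It does not apply to sparse ensembles, such as those near the connectivity threshold. Second, at constant density, $O(k)$ digits of the failure probability are easy on average and $k^{3/2}$ digits are hard. It would be interesting to determine whether $k^{1+\delta}$ digits are hard for every $\delta>0$.

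\begin{thebibliography}{99}
\bibitem{Valiant} L. G. Valiant, ``The complexity of enumeration and reliability problems,'' {\em SIAM J. Comput.}, vol. 8, 1979.
\bibitem{PB} J. S. Provan and M. O. Ball, ``The complexity of counting cuts and of computing the probability that a graph is connected,'' {\em SIAM J. Comput.}, vol. 12, 1983.
\bibitem{JVW} F. Jaeger, D. L. Vertigan, and D. J. A. Welsh, ``On the computational complexity of the Jones and Tutte polynomials,'' {\em Math. Proc. Cambridge Philos. Soc.}, vol. 108, 1990.
\bibitem{Karger} D. R. Karger, ``A randomized fully polynomial time approximation scheme for the all-terminal network reliability problem,'' {\em SIAM J. Comput.}, vol. 29, 1999.
\bibitem{GJ} H. Guo and M. Jerrum, ``A polynomial-time approximation algorithm for all-terminal network reliability,'' {\em SIAM J. Comput.}, vol. 48, 2019.
\bibitem{YW} A. Yano and T. Wadayama, ``Probabilistic analysis of the network reliability problem on a random graph ensemble,'' arXiv:1105.5903.
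\bibitem{Lipton} R. J. Lipton, ``New directions in testing,'' in {\em Distributed Computing and Cryptography}, DIMACS Series, vol. 2, 1991.
\bibitem{CPS} J.-Y. Cai, A. Pavan, and D. Sivakumar, ``On the hardness of permanent,'' in {\em Proc. STACS}, 1999.
\bibitem{AA} S. Aaronson and A. Arkhipov, ``The computational complexity of linear optics,'' in {\em Proc. STOC}, 2011.
\bibitem{GK} D. Gamarnik and E. C. K{\i}z{\i}lda\u{g}, ``Computing the partition function of the Sherrington-Kirkpatrick model is hard on average,'' arXiv:1810.05907.
\bibitem{BBB} E. Boix-Adser\`a, M. Brennan, and G. Bresler, ``The average-case complexity of counting cliques in Erd\H{o}s-R\'enyi hypergraphs,'' in {\em Proc. FOCS}, 2019; arXiv:1903.08247.
\bibitem{GR} O. Goldreich and G. N. Rothblum, ``Counting $t$-cliques: Worst-case to average-case reductions and direct interactive proof systems,'' in {\em Proc. FOCS}, 2018.
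\bibitem{Sudan} M. Sudan, ``Decoding of Reed Solomon codes beyond the error-correction bound,'' {\em J. Complexity}, vol. 13, 1997.
\bibitem{BFLL} A. Bouland, B. Fefferman, Z. Landau, and Y. Liu, ``Noise and the frontier of quantum supremacy,'' in {\em Proc. FOCS}, 2021.
\bibitem{HEB} M. Hein, J. Eisert, and H. J. Briegel, ``Multiparty entanglement in graph states,'' {\em Phys. Rev. A}, vol. 69, 062311, 2004.
\bibitem{Ascoli} R. Ascoli, B. Frederickson, S. Frederickson, C. McFarland, and L. Post, ``Almost all graphs are vertex-minor universal,'' arXiv:2602.09049.
\bibitem{CX} T.-W. Chao and Z. Xu, ``Vertex-minor universality of a random graph,'' arXiv:2603.13600.
\bibitem{KLZ} E. Knill, R. Laflamme, and W. Zurek, ``Threshold accuracy for quantum computation,'' arXiv:quant-ph/9610011.
\bibitem{BK} S. Bravyi and A. Kitaev, ``Universal quantum computation with ideal Clifford gates and noisy ancillas,'' {\em Phys. Rev. A}, vol. 71, 022316, 2005.
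\bibitem{EK} A. Ehrenfeucht and M. Karpinski, ``The computational complexity of (XOR, AND)-counting problems,'' Technical Report, ICSI, Berkeley, 1990.
\bibitem{MS} F. J. MacWilliams and N. J. A. Sloane, {\em The Theory of Error-Correcting Codes}. North-Holland, 1977.
\bibitem{Pan} V. Y. Pan, ``Univariate polynomials: Nearly optimal algorithms for numerical factorization and root-finding,'' {\em J. Symbolic Comput.}, vol. 33, 2002.
\end{thebibliography}

\end{document}
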